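# UNIVERSAL PARAMETRIC CORRELATIONS AT MULTICRITICAL SOFT EDGES OF ONE-CUT β-ENSEMBLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equilibrium Dyson Brownian motion near a soft edge where the level density vanishes with exponent $2k+1/2$. The confining potential has second derivative bounded below and is analytic near the support. The support is one interval, and only its ends may be singular points. For every $\beta>0$ and every integer $k\ge0$, we prove that the rescaled level trajectories converge in law and that the two-point function of density fluctuations converges weakly. The limits depend only on $\beta$, $k$ and, in the double scaling regime, $2k+1$ couplings. The limiting correlations decay to zero and the level gradients are Gaussian. The case $k=0$ is the known Airy limit.

&nbsp;

Random matrices describe spectral fluctuations in nuclei, disordered conductors and chaotic systems because their local statistics forget the details of the ensemble [1]. Szafer, Simons and Altshuler [2] found that the same holds for the motion of levels under an external perturbation. Dyson's Brownian motion [3] models this motion, with the square of the perturbation parameter in the role of time.

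Macêdo [4] carried the theory to the soft edge. For the Gaussian and Laguerre ensembles with $\beta=2$ he obtained the same rescaled two-point function,
$$
S(X,Y,t)=\int_0^\infty\!\!\int_0^\infty {\rm Ai}(X-z){\rm Ai}(Y-z){\rm Ai}(X+z'){\rm Ai}(Y+z')\,e^{-t(z+z')/2}\,dz\,dz'. \tag{1}
$$
He attributed the agreement to their common order of multicriticality. This suggests one universal function for each order $k$, the order being $k$ when the density vanishes with exponent $2k+1/2$ [5]. Equation (1) is the case $k=0$, $\beta=2$.

The order $k=0$ is now well understood. The limiting trajectories form the Airy$_\beta$ line ensemble, obtained for $\beta=2$ in [6], for $\beta=1$ in [7], for $\beta\ge1$ in [8] and for all $\beta>0$ in [9]. Huang and Zhang [10] proved that it is also the limit for a class of general potentials and for the Laguerre and Jacobi processes. Further dynamics with square-root edges are treated in [11].

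Much less is known for $k\ge1$. At equal times and $\beta=2$, Claeys and Vanlessen [12] proved universality for $k=1$, and the kernels of higher order are studied in [13]. The non-stationary problem of adding a Gaussian matrix to such an ensemble is treated in [14]. For general $\beta$, Krishnapur, Rider and Virág [15] left the equal-time limit as a conjecture. The results of [16] on critical potentials concern global fluctuations, and the rigidity estimates of [17] require square-root edges. We know of no limit theorem for the equilibrium dynamics at an edge of order $k\ge1$, for any $\beta$.

Our aim is to prove such a theorem for all $k$ and all $\beta>0$, under conditions (i)–(iii) below. It is stated after Lemma 5. We first prove rigidity at a multicritical edge. The probabilistic input is a change of variables, as in [16,18], and the degeneracy of the edge is handled by counting the zeros of a polynomial. We then trap the levels between two reference systems whose laws are close. Monotone comparison is a known device [19], as is coupling through common noise [8,10]. What makes it work here is the direction in which the reference systems are perturbed.

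Consider levels $x_1\ge\dots\ge x_N$ obeying
$$
dx_i=\sqrt{2/\beta}\,dB_i+f_i\,d\tau,\qquad f_i=\sum_{j\ne i}\frac1{x_i-x_j}-\frac N2V'(x_i), \tag{2a}
$$
started from the equilibrium density
$$
P(x)\propto\prod_{i<j}|x_i-x_j|^\beta\exp\Big(-\frac{\beta N}2\sum_iV(x_i)\Big). \tag{2b}
$$
Let $\rho(x)dx$ be the probability measure minimizing $\int V d\mu-\iint\ln|x-y|\,d\mu\,d\mu$. We call $V$ *admissible* if:

(i) $V\in C^2(\mathbb R)$, $V''$ is bounded below, and $V(x)/\ln|x|\to\infty$ as $|x|\to\infty$;

(ii) the support of $\rho$ is one interval, normalized to $[-1,1]$, the potential is analytic near it, and $\rho>0$ on $(-1,1)$;

(iii) $V(x)-2\int\ln|x-y|\rho(y)dy$ attains its minimum only on $[-1,1]$.

For every $\beta>0$, Eq. (2a) has a unique ordered strong solution, with each $1/(x_i-x_j)$ locally integrable in time ([20] and localization). It is the reversible diffusion with Dirichlet form $\beta^{-1}\int|\nabla u|^2P$. With $R(z)=\sqrt{z^2-1}\sim z$, we have the standard formulas
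$$
\rho(x)=\frac1\pi M(x)\sqrt{1-x^2},\qquad \int\frac{\rho(x)dx}{z-x}=\frac{V'(z)}2-M(z)R(z), \tag{3}
$$
where $M$ is analytic near $[-1,1]$. By (ii) and (iii), $M$ is positive on both sides of each edge $e=\pm1$, so it vanishes there to an even order $2k_e\ge0$. Put $\alpha_e=2k_e+1/2$. We study the right edge and write $k=k_+$, $\alpha=\alpha_+$. Every order occurs: take $M$ proportional to $(z-1)^{2k}$ and $V'/2$ equal to the polynomial part of $MR$. We call this potential $V^\circ$.

Define $c_V$ by $\rho(x)\sim(c_V/\pi)(1-x)^\alpha$ as $x\uparrow1$, and set
$$
\ell=(c_VN)^{-2/(4k+3)},\qquad \lambda_i(t)=\frac{x_i(\ell^2t)-1}{\ell}. \tag{4}
$$
This is the rescaling of [4], with $1/\ell$ in the role of $\rho_0$.

We include the double scaling regime. For $1\le j\le2k+1$ let $\omega_j(z)=(z-1)^{-j}-\int(x-1)^{-j}\rho(x)dx$, and define
$$
\frac{U_j'(z)}2=\int\frac{\omega_j(x)\rho(x)}{z-x}dx+\omega_j(z)M(z)R(z). \tag{5a}
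$$
The jumps across $(-1,1)$ cancel and the singularities at $\pm1$ are removable, so $U_j$ is analytic near $[-1,1]$. Extend it to a smooth function of compact support on $\mathbb R$. For $g\in\mathbb R^{2k+1}$ put
$$
V_N=V+\sum_jg_j\ell^jU_j,\qquad \omega=1+\sum_jg_j\ell^j\omega_j. \tag{5b}
$$
From now on $V_N$ replaces $V$ in (2); the original model is $g=0$. The two-point function is the measure in $(X,Y)$ defined, for $\varphi_1,\varphi_2\in C_c(\mathbb R)$, by
$$
\iint\varphi_1(X)\varphi_2(Y)\,S_N(dX,dY,t)={\rm Cov}\Big(\sum_i\varphi_1(\lambda_i(0)),\sum_j\varphi_2(\lambda_j(t))\Big). \tag{6}
$$
Throughout, $N$ is large. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\beta$, on the potential and on a bound for $g$.

We begin with the levels at one time. Fix $\kappa>0$ so small that $V$, $U_j$ and $M$ are analytic on the closed complex $100\kappa$-neighbourhood $\mathcal U$ of $[-1,1]$, and $M$ has no zeros there except possibly $\pm1$. Let $\Gamma=\partial\mathcal U$ and $J=[-1-\kappa,1+\kappa]$. Define
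$$
h(x)=\#\{i:x_i>x\}-N\int_x^\infty\omega\rho,\qquad Y(z)=\sum_i\frac1{z-x_i}-\frac N2V_N'(z),\qquad Y_0=-N\omega MR .
$$
By (3) and (5),
$$
\delta(z):=Y(z)-Y_0(z)=\int\frac{h(x)\,dx}{(z-x)^2}. \tag{7}
$$
The function $\Xi=Y^2-Y_0^2=\delta(2Y_0+\delta)$ is meromorphic in $\mathcal U$. The principal part of $Y^2$ at $x_i$ is $(z-x_i)^{-2}+2f_i(z-x_i)^{-1}$. The only possible pole of $Y_0^2$ is a simple one at $1$, with residue $\varrho=O(1/\ell)$. Thus, when all levels lie in $J$ and $v$ is analytic near $J$, the residues of $v\Xi$ on $J$ add up to
$$
Q(v)=\sum_i\big(v'(x_i)+2f_iv(x_i)\big)-\varrho\,v(1). \tag{8}
$$
We use (8) to define $Q(v)$ for smooth $v$ as well.

We need two standard large deviation bounds, which allow $V_N\to V$ uniformly [21]. The empirical measure leaves a given weak neighbourhood of $\rho$ with probability at most $e^{-cN^2}$. By (iii), some level leaves $J$ with probability at most $e^{-cN}$. Hence there is a sequence $\epsilon_N\to0$, with $\epsilon_N\ge N^{-1/2}$, such that with probability at least $1-e^{-cN}$ all levels lie in $J$ and $|h|\le\epsilon_NN$.

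We shall improve this bound by repeated halving. For a large number $H\le\epsilon_NN$ and $z=x+i\eta$, put $r=\ell H^{1/(\alpha+1)}$ and
$$
b(z)=\min\Big\{H\Big(1+\frac{|z-1|}r\Big)^{1/8},\ \epsilon_NN\Big\},\qquad n(z)=N|\eta|\,|z-1|^{\alpha_+}|z+1|^{\alpha_-}. \tag{9}
$$
In $\mathcal U$ we have $n\asymp N|\eta MR|$ and
$$
b(z')\le b(z)\Big(1+\frac{|z'-z|}{|\eta|}\Big)^{1/8},\qquad N(r+|z-1|)^{\alpha+1}\lesssim b(z)^C. \tag{10a}
$$
In the upper half-plane $n/b$ increases with $\eta$, and
$$
(n/b)(z')\gtrsim(n/b)(z)\quad\text{if }|z'-z|\lesssim{\rm Im}\,z'. \tag{10b}
$$
Let $E_H$ be the event that all levels lie in $J$ and $|h|\le b$ on $\mathbb R$. On $E_H$, for $\eta>0$ and $\Lambda\ge1$,
$$
|\delta(z)|\lesssim\frac{b(z)}\eta,\qquad|Y_0(z)|\lesssim\frac{n(z)+1}\eta,\qquad N\int_{x-\Lambda\eta}^{x+\Lambda\eta}|\omega|\rho\le C_\Lambda n(z)+C. \tag{11}
$$
The first bound follows from (7) and (10a). For the others, note that $\omega$ is bounded when $|z-1|\ge\ell$, while $|Y_0|\lesssim(\ell|z-1|)^{-1/2}$ when $|z-1|<\ell$.

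We also use an elementary fact. If $\phi$ is holomorphic in $|\zeta-x|<4\eta$, with $x$ real, then
$$
|\phi|\le A|{\rm Im}\,\zeta|^{-m}\quad\Longrightarrow\quad|\phi|\le C_mA\eta^{-m}\ \text{ in }|\zeta-x|\le2\eta. \tag{12}
$$
To see this, apply the maximum principle to $((\zeta-x)^2-9\eta^2)^m\phi$ on the disc of radius $3\eta$.

Write $I_z=[x-\eta,x+\eta]$ and $\|v\|_z=\sum_{j=0}^4\eta^{j-1}\sup|v^{(j)}|$.

**Lemma 1.** *There is a constant $K$ such that, on $E_H$ and outside an event of probability $Ce^{-H^c}$,*
$$
x_1\le1+Kr, \tag{13a}
$$
$$
|Q(v)|\lesssim b(z)^{1/2}\big(n(z)+b(z)\big)\|v\|_z. \tag{13b}
$$
*The second bound holds simultaneously for all $z$ with $x\in J$, $0<\eta\le\kappa$, $n(z)\ge1$, and all smooth $v$ supported in $I_z$.*

*Proof.* Fix $z$ with $|x|\le1+3\kappa$ and $0<\eta\le8\kappa$. Fix a real smooth $v$ supported in $I_z$, with $|v|\le\eta$ and $|v'|\le1$. Put $A=n(z)+b(z)$ and $\sigma=\pm1/A$. The map $T(y)=y+\sigma v(y)$ is an increasing diffeomorphism, so $\mathcal L=P(Tx)\prod_iT'(x_i)/P(x)$ has mean one.

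By (11), on $E_H$ only $O(A)$ levels lie within $4\eta$ of $x$. Subtracting their poles from $Y$ leaves the force $F$ due to the potential and to the other levels. It is holomorphic in $|\zeta-x|<4\eta$ and is $O(A/|{\rm Im}\,\zeta|)$ there. By (12), $|F'|\lesssim A/\eta^2$ on $I_z$. Expanding the Jacobian, the $O(A^2)$ nearby pair terms and the work done by $F$ gives
$$
\ln\mathcal L=\sigma D(v)+O(\sigma^2A^2),\qquad D(v)=\sum_i\big(v'(x_i)+\beta f_iv(x_i)\big). \tag{14}
$$
Moreover $Q(v)=(2/\beta)D(v)+O(A)$, because $\eta/\ell\lesssim1+n(z)$ when $1\in I_z$. Markov's inequality therefore gives $|Q(v)|\lesssim(1+a)A$ on $E_H$, outside probability $2e^{-a}$.

Apply this at the grid points $\eta=2^{3-j}\kappa$ ($j\ge0$), $x\in(\eta/4)\mathbb Z$ with $n(z)\ge c$. Use $a=(1+|m|)b(z)^{1/2}$ and the real and imaginary parts of
$$
\frac{c\,\eta}{1+|m|}\,\chi\Big(\frac{y-x}\eta\Big)e^{i\pi m(y-x)/\eta},\qquad m\in\mathbb Z,
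$$
where $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. There are $O(Nd^{\alpha+1})$ grid points with $|z-1|\le d$. By (10a), the failure probabilities sum to at most $Ce^{-H^c}$. Every interval in the statement lies in the middle half of a grid interval of comparable size. Expanding $v$ there in a Fourier series, whose coefficients are $O(\eta\|v\|_z(1+|m|)^{-4})$, proves (13b).

For (13a), suppose $d=x_1-1>Kr$. The number of levels above $1$ is $p=h(1)\le H$. At $y\in[1+r,1+d]$, the potential and the remaining levels exert the force
$$
Y_0(y)+\int_{-\infty}^1\frac{h(u)-p}{(y-u)^2}du\le-cN(y-1)^\alpha+\frac{Cb(y)}{y-1}.
$$
Move $x_1$ to a uniform point $y\in[1+r,1+2r]$. For each of the other $p-1$ levels, the mean of $\ln|x_1-x_j|-\ln|y-x_j|$ is at most $\ln(d/r)+C$. For large $K$ the force dominates, and Jensen's inequality gives
$$
P(x)\le e^{-cH(d/r)^{\alpha+1}}\,\frac1r\int_{1+r}^{1+2r}P(y,x_2,\dots,x_N)\,dy .
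$$
Integrate over $x$. Since $y$ can take at most $H$ ranks among the other levels, the probability is at most $H\int_K^\infty e^{-cHu^{\alpha+1}}du$. ∎

The next step is deterministic.

**Lemma 2.** *For $H$ above a fixed constant, $E_H$ and (13) imply $|h|\le b/2$, and hence $E_{H/2}$.*

*Proof.* Consider any sequence of such configurations with $H\to\infty$; the symbol $o(1)$ refers to this sequence. Put $b_e=b(e)$ and $r_+=r$, define $r_-$ by $Nr_-^{\alpha_-+1}=b_-$, and let $z_e=e+ir_e$. Then
$$
n(z_e)\asymp b(z_e)\asymp b_e\to\infty,\qquad r_e\to0,\qquad \ell/r\to0 .
$$

*Step 1: the edges.* Evaluate $Y$, $Y_0$ and $\delta$ at $z=e+r_eZ$ and multiply them by $r_e/b_e$. By (11), along a subsequence they converge off the real axis to functions $\tilde Y,\tilde Y_0,\tilde\delta$ with
$$
\tilde Y_0^2=c_0Z^{4k_e+1},\qquad|\tilde\delta|\lesssim\frac{(1+|Z|)^{1/8}}{|{\rm Im}\,Z|},
$$
where $c_0$ is real and nonzero.

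We claim that $\tilde\Xi=\tilde Y^2-\tilde Y_0^2$ is entire. Let $\chi$ be a cutoff at scale $\Lambda r_e$, equal to one within $\Lambda r_e$ of $e$. By (8), $\Xi(z)-Q(\chi/(z-\cdot))$ has no poles in $|Z|<\Lambda$. After multiplication by $(r_e/b_e)^2$, the second term is $O_\Lambda(b_e^{-1/2}|{\rm Im}\,Z|^{-5})$ by (13b). By (12) the rescaled difference is locally bounded in the disc, and the claim follows.

Applying (12) on large discs gives $|\tilde\Xi(Z)|\lesssim|Z|^{2k_e-3/8}$ for large $|Z|$. So $\tilde\Xi$ is a real polynomial of degree at most $2k_e-1$. Suppose it is nonzero. Then
$$
q(u)=\frac{\tilde Y(1/u)^2}{\tilde Y_0(1/u)^2}=1+c_0^{-1}u^{4k_e+1}\tilde\Xi(1/u)
$$
is a nonconstant real polynomial of degree $d\le4k_e+1$, and $q'$ vanishes at $0$ to order at least $2k_e+1$.

Let $q$ have $\nu$ real zeros, counted with multiplicity. Its nonreal zeros have even multiplicity, so they give at least $(d-\nu)/2$ zeros of $q'$. Rolle's theorem on the two half-lines gives at least $\max(\nu-2,0)$ nonzero real zeros of $q'$. These two counts add up to at least $d/2-1$. Hence $d-1\ge2k_e+d/2$, that is, $d\ge4k_e+2$, a contradiction.

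Thus $\tilde\delta(2\tilde Y_0+\tilde\delta)=0$, and the decay of $\tilde\delta$ forces $\tilde\delta=0$.

Write $h(z)$ for the Poisson extension of $h$, so that $|\nabla h(z)|=|\delta(z)|/\pi$. Every weak limit of $h(1+rX)/H$ has a constant Poisson extension, and it vanishes for $X>K$ by (13a). It is therefore zero. We have shown that
$$
\delta(e+r_eZ)=o(b_e/r_e)\ \text{ locally uniformly in }Z\notin\mathbb R,\qquad h(z_+)=o(H). \tag{15}
$$

*Step 2: a bound on $\delta$.* Let $\mathcal D_\epsilon=\{z:x\in J,\ 0<\eta\le\kappa,\ n\ge\epsilon b\}$. In this step and the next, constants may depend on $\epsilon$. On $\mathcal D_\epsilon$ we have $|z-e|\gtrsim r_e$, and so $\omega=1+o(1)$. For $z\in\mathcal D_\epsilon$ put
$$
\Pi(w)=M(w)\prod_e\Big(\frac{w-\bar z_e}{w-e}\Big)^{2k_e},\qquad v(w)=\frac1{\Pi(w)(z-w)} .
$$
Then $|\Pi(z)|\asymp|M(z)|$, and the residue theorem gives
$$
\frac{\Xi(z)}{\Pi(z)}=Q(v)+\sum_e\mathop{\rm Res}_{\bar z_e}v\Xi-\frac1{2\pi i}\oint_\Gamma v\Xi\,dw. \tag{16}
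$$
On $\Gamma$ we have $Y_0/\Pi=-NR(1+o(1))$ and $|\delta|\lesssim b_-=o(N)$. Also $\oint_\Gamma R\delta/(z-w)\,dw=0$, because the integrand is holomorphic outside $\Gamma$ and is $O(w^{-2})$. The last term of (16) is therefore $o(Nb_-)$. By (15), integration over a circle of radius $r_e/2$ shows that the residue at $\bar z_e$ is $o(Nb_er_e^{1/2}/|z-\bar z_e|)$.

To estimate $Q(v)$, split $v$ near $J$ by a Whitney partition of unity. Its intervals are $I_{z'}$, where $z'=x'+i\eta'$ and $\eta'=(\kappa/4)\,{\rm dist}(x',\{z,z_+,z_-\})$. There are $O(1)$ intervals of each dyadic size. By (10b), $n(z')\gtrsim b(z')$. Also $|\Pi(x')|\gtrsim|M(z')|$. So (13b) bounds the contribution of each piece by
$$
\frac{CN\,G(z')}{|z-x'|},\qquad\text{where}\quad G=b^{1/2}|R|,\quad G(z')\lesssim G(z)\Big(1+\frac{|z'-z|}\eta\Big)^{3/4}.
$$
The pieces with $\eta'\asymp|z-x'|$ form a geometric series with sum $O(NG(z)/\eta)$. Every other piece lies near an edge $e$ and has $\eta'\lesssim d_e:=|z-\bar z_e|\asymp|z-x'|$. For these, $G(z')\lesssim(\eta'/d_e)^{1/2}G(e+id_e)$. They sum to $O(NG(e+id_e)/d_e)$, which is again $O(NG(z)/\eta)$.

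Now use $b_-\lesssim b(z)\eta^{-1/8}$ and $|R(z)|\gtrsim\eta^{1/2}$. When $|z-e|\le1$, use also $b_e\lesssim b(z)$ and $|R(z)|\gtrsim(r_e+\eta)^{1/2}$. We obtain
$$
\frac{|\delta|\,|2Y_0+\delta|}{|Y_0|}\lesssim\frac{b(z)^{1/2}}\eta+o(1)\,b(z)\Big[\eta^{-5/8}+\sum_e\frac{r_e^{1/2}}{(r_e+\eta)^{3/2}}\Big]. \tag{17}
$$
The right side is $o(b/\eta)=o(|Y_0|)$, so $\delta/Y_0$ is close to $0$ or to $-2$. At $\eta=\kappa$ it is close to $0$. Continuity along vertical segments selects this alternative throughout $\mathcal D_\epsilon$. Hence $|\delta|$ itself obeys the bound (17).

*Step 3: integration.* Let $z\in\mathcal D_\epsilon$ and $d=\min(|z-1|,\kappa)$. Join $z$ to $x+id$, then to $1+id$, then to $z_+$, by straight segments. The path stays in some $\mathcal D_{\epsilon'}$, and $b\lesssim b(z)$ along it. By (10a), both $d/\eta$ and $d/r$ are $O(b(z)^C)$. The integral of (17) along the path is therefore $O(b(z)^{1/2}\ln b(z))+o(b(z))$. Together with (15), this gives
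$$
\sup_{\mathcal D_\epsilon}|h(z)|/b(z)\to0\qquad\text{for every }\epsilon>0. \tag{18}
$$

*Step 4: return to the real axis.* For $x\in[-1,1]$ and $\epsilon\le1$, choose $\eta$ with $n(x+i\eta)=\epsilon b(x)$. Then $\eta\to0$ and $\eta\lesssim r+|x-1|$. Hence $b(y)\lesssim b(x)(1+|y-x|/\eta)^{1/8}$, with a constant independent of $\epsilon$.

The point $z=x-\Lambda\eta+i\eta$ belongs to some $\mathcal D_{\epsilon'}$. The counting function is monotone, so (11) gives $h(y)\ge h(x)-C_\Lambda\epsilon b(x)-C$ on $[x-2\Lambda\eta,x]$. Over the complement of this interval, the Poisson kernel at $z$ has mass $O(1/\Lambda)$ and integrates $b$ to $O(\Lambda^{-7/8}b(x))$. By (18),
$$
h(x)\le\big(C_\Lambda\epsilon+C\Lambda^{-7/8}+o(1)\big)b(x).
$$
The point $x+\Lambda\eta+i\eta$ gives the same bound for $-h(x)$. Choose $\Lambda$ large and then $\epsilon$ small. Outside $[-1,1]$, $|h|$ decreases and $b$ increases away from the support. ∎

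We now pass to the variables (4) and let time run. Put
$$
\mathcal N(X)=\#\{i:\lambda_i>X\},\qquad\nu_N(X)=N\int_{1+\ell X}^\infty\omega\rho,\qquad\mathcal H=\max\Big\{1,\ \lambda_1,\ \sup_X\frac{|\mathcal N-\nu_N|(X)}{(1+|X|)^{1/8}}\Big\}.
$$
Start from $H=\epsilon_NN$ and apply Lemmas 1 and 2 repeatedly. Since $r\ge\ell$, we obtain the rigidity estimate
$$
\mathbb P(\mathcal H>H)\le C\exp\big(-\min(H,N)^c\big),\qquad H\ge1. \tag{19}
$$
By reversibility, the time-reversed process solves the same equation with other Brownian motions. Subtracting the two equations removes the drift [22]. Each increment of $\lambda_i$ is thus a combination of two Brownian increments, and
$$
\mathbb P\Big(\sup_{0\le t\le\Delta}|\lambda_i(t)-\lambda_i(0)|>a\Big)\le Ce^{-ca^2/\Delta}. \tag{20}
$$
Call a configuration *$H$-regular* if $\lambda_1\le H$ and $|\mathcal N-\nu_N|(X)\le H(1+|X|)^{1/4}$ for all $X$.

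**Lemma 3.** *Given $T,\epsilon>0$, there is $H$ such that, for large $N$, the configuration is $H$-regular throughout $[0,T]$ with probability at least $1-\epsilon$.*

*Proof.* For each integer $1\le j\le2/\ell+1$, take a time grid of mesh $H^{-1}j^{-2\alpha-1}$. Require that $\mathcal H\le Hj^{1/8}$ at the grid times, and that the top $CHj^{\alpha+1}$ levels move by at most $j^{-\alpha}$ between them. Since $|\nu_N'(X)|\lesssim|X|^\alpha+|X|^{-1/2}$, these requirements give $|\mathcal N-\nu_N|\lesssim Hj^{1/4}$ on $[-j,1-j]$ at all times. They also give $\lambda_1\le H+1$. Monotonicity covers $X\notin[-2/\ell,0]$. By (19) and (20), the total failure probability tends to zero as $N\to\infty$ and then $H\to\infty$. ∎

As $N\to\infty$, the deterministic profiles lose their dependence on $V$. Locally uniformly for $Z\notin\mathbb R$ and for $X\le0$,
$$
\ell Y_0(1+\ell Z)\to-Z^\alpha\Big(1+\sum_jg_jZ^{-j}\Big),\qquad\nu_N(X)\to\nu_g(X)=\frac1\pi\int_X^0|u|^\alpha\Big(1+\sum_jg_ju^{-j}\Big)du. \tag{21}
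$$
Lowering $g_{2k+1}$ by $s$ adds $sZ^{-1/2}$ to the first limit and $(2s/\pi)|X|^{1/2}$ to the second. However small $s>0$ is, this exceeds the fluctuations at large $|X|$. That is the basis of the comparison.

**Lemma 4.** *Let $\lambda$ and $\lambda^+$ come from two admissible potentials of the same order $k$, with the same $\beta$ and with sizes $N$ and $N^+$. Suppose their couplings agree, except that $g^+_{2k+1}=g_{2k+1}-s$ with $s>0$. Fix $T$ and $m_0$. The two stationary processes can be coupled so that*
$$
\mathbb P\big(\lambda_i(t)\le\lambda_i^+(t)\text{ for all }i\le m_0,\ 0\le t\le T\big)\to1\qquad\text{as }N,N^+\to\infty .
$$

*Proof.* Given $\epsilon$, take $H$ from Lemma 3 for both systems. Take $L\ge H$ large, and put $m=\lfloor\nu_g(-2L)\rfloor\ge m_0$. For large $N$ and $N^+$, any two $H$-regular configurations satisfy $\mathcal N^+\ge\mathcal N$ on $[-3L,-L]$, and both have their level number $m+1$ in $(-5L/2,-L]$. In particular $\lambda_{m+1}\le\lambda_{m+1}^+$.

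The force exerted at $Z>\lambda_{m+1}$ by the potential and by the outer levels $\xi=(\lambda_j)_{j>m}$ is
$$
F(Z)=\int_{-3L}^\infty\frac{(\mathcal N-m)_+}{(Z-X)^2}dX+\int_{-\infty}^{-3L}\frac{\mathcal N-\nu_N-m}{(Z-X)^2}dX+\Phi_N(Z), \tag{22}
$$
where
$$
\Phi_N(Z)=\int_{-\infty}^{-3L}\frac{\nu_N\,dX}{(Z-X)^2}-\frac{\ell N}2V_N'(1+\ell Z)=\ell Y_0(1+\ell Z)-\int_{-3L}^0\frac{\nu_N\,dX}{(Z-X)^2}.
$$
The first expression shows that $\Phi_N$ is holomorphic in $|Z|<3L$. The second, with (12) and (21), shows that it converges locally uniformly there.

The first term of (22) is at least as large for $\lambda^+$ as for $\lambda$. Using $Z^{-1/2}=(2/\pi)\int_{-\infty}^0|X|^{1/2}(Z-X)^{-2}dX$, we find for $\lambda_{m+1}^+<Z\le L$ that
$$
F^+(Z)-F(Z)\ge\int_{-\infty}^{-3L}\frac{(2s/\pi)|X|^{1/2}-2H(1+|X|)^{1/4}}{(Z-X)^2}\,dX-o(1)>0, \tag{23}
$$
provided $L$ was chosen large enough.

We first order the initial data. Condition both systems on the top level being at most $L$, and sample $\xi$ and $\xi^+$ independently. Outside probability $O(\epsilon)$, both have $H$-regular completions, so (23) holds. The conditional densities of the top $m$ levels then satisfy
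$$
p(x)\,p^+(y)\le p(x\wedge y)\,p^+(x\vee y),
$$
with coordinatewise minimum and maximum. For the pair factors this follows from $\partial_i\partial_j\ln(x_i-x_j)>0$. For the one-body factors it follows from (23) and $\lambda_{m+1}\le\lambda^+_{m+1}$.

By the Holley–Preston theorem [23], this inequality implies that $p^+$ stochastically dominates $p$. So the top $m$ levels can be coupled in order. Removing the conditioning costs another $O(\epsilon)$.

Now drive the top $m$ levels of both systems by the same Brownian motions. The differences $d_i=\lambda_i-\lambda_i^+$ are absolutely continuous. In the derivative of $\frac12\sum_{i\le m}(d_i)_+^2$, a pair $i<j\le m$ contributes
$$
-\frac{\big((d_i)_+-(d_j)_+\big)(d_i-d_j)}{(\lambda_i-\lambda_j)(\lambda_i^+-\lambda_j^+)}\le0 .
$$
While both systems are $H$-regular and $d_i>0$, condition (i) and (23) give
$$
F(\lambda_i)-F^+(\lambda_i^+)\le F^+(\lambda_i)-F^+(\lambda_i^+)\le C_{N^+}\,d_i .
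$$
By Gronwall's inequality the sum stays zero. The total failure probability is $O(\epsilon)$. ∎

It remains to show that a small change of $g_{2k+1}$ has a small effect. One potential suffices for this.

**Lemma 5.** *Let $V=V^\circ$, and let $\Psi$ be a bounded Lipschitz function of $\lambda_1,\dots,\lambda_{m_0}$ at one time. Then $|\partial\,\mathbb E\Psi/\partial g_{2k+1}|\le C_\Psi$, uniformly for large $N$ and bounded $g$.*

*Proof.* With $U=U_{2k+1}$, the derivative equals $-\frac\beta2N\ell^{2k+1}{\rm Cov}(\Psi,\sum_iU(x_i))$. Define
$$
\psi(z)=\frac1{2\pi i}\oint\frac{U(w)\,dw}{R(w)(w-z)}
$$
on a contour just outside $\Gamma$. Then $U-\psi R$ extends holomorphically off $[-1,1]$ and is bounded at infinity. When all levels lie in $J$, it follows that
$$
\frac1{2\pi i}\oint_\Gamma\psi R\delta=\frac1{2\pi i}\oint_\Gamma U\delta=\sum_iU(x_i)-N\int U\omega\rho .
$$
Write $M=c_1(z-1)^{2k}$ and take $v(w)=c_1^{-1}\ell^{2k+1}\psi(w)(w-1+i\ell)^{-2k}$. On the real axis, cut $v$ off smoothly outside $J$.

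The residue of $v\Xi$ at $1-i\ell$ is $O(\mathcal H^2)$. On $\Gamma$ we have $vY_0=-N\ell^{2k+1}\psi R\,(1+O(\ell))$ and $\delta=O(\mathcal H\ell^{-1/8})$, while $N\ell^{2k+1}\asymp\ell^{-1/2}$. Finally, $\sum_iv'(x_i)$ differs from a deterministic number by $\int hv''=O(\mathcal H)$. The residue theorem therefore gives
$$
D(v)=-\beta N\ell^{2k+1}\sum_iU(x_i)+\text{const}+O(\mathcal H^2), \tag{24}
$$
with a deterministic constant. By (19), the error has bounded mean on the event that all levels lie in $J$. The complementary event is negligible, since $D(v)$, $\sum_iU(x_i)$ and the constant are bounded by powers of $N$.

Integration by parts gives ${\rm Cov}(\Psi,D(v))=-\mathbb E\sum_iv(x_i)\,\partial\Psi/\partial x_i$. This is $O(1)$ because $|v|\lesssim\ell$. With (24), the lemma follows. ∎

We can now state the main result.

**Theorem.** *For every $\beta>0$, integer $k\ge0$ and $g\in\mathbb R^{2k+1}$, there is a stationary family of continuous random curves $\mathcal A_1\ge\mathcal A_2\ge\cdots$, whose law depends only on $(\beta,k,g)$, with the following property. For every admissible potential with right edge of order $k$, the trajectories (4) converge jointly in law to $(\mathcal A_i)$, uniformly on compact time intervals. All joint moments of the variables $\sum_i\varphi(\lambda_i(t))$, with $\varphi\in C_c(\mathbb R)$, converge as well. In particular, for every $t$,*
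$$
S_N(dX,dY,t)\longrightarrow S_{\beta,k,g}(dX,dY,t) \tag{25}
$$
*against the test functions of (6), where $S_{\beta,k,g}$ is the two-point function of $\mathcal A$.*

*Proof.* Tightness of each trajectory follows from (19) and (20). Let $\lambda^\pm$ be the systems of size $N'$ with potential $V^\circ$ and last coupling $g_{2k+1}\mp s$, where $0<s\le1$. By Lemma 4, as $N,N'\to\infty$,
$$
\mathbb E\arctan\lambda_i^--o(1)\le\mathbb E\arctan\lambda_i\le\mathbb E\arctan\lambda_i^++o(1).
$$
By Lemma 5, the two outer expectations differ by at most $C_is$. In the coupling of Lemma 4, $\lambda_i(t)\le\lambda_i^+(t)$ with probability tending to one. Stationarity then gives, for each $t\in[0,T]$,
$$
\limsup_{N,N'\to\infty}\mathbb E\,\big|\arctan\lambda_i^+(t)-\arctan\lambda_i(t)\big|\le C_is .
$$
Take a Lipschitz function of finitely many of the variables $\arctan\lambda_i(t)$. Its expectations for any two admissible potentials of order $k$, and any two sizes, are both within $O(s)+o(1)$ of its expectation for $\lambda^+$. Letting $s\to0$ shows that these expectations converge, to a limit independent of $V$. This identifies the limit law.

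Finally, (19) and $\mathcal N\le N$ bound every moment of $\mathcal N(X)$ uniformly in $N$. This gives the convergence of moments. ∎

The known cases are recovered as follows. For $k=0$ and $g=0$ we may take $V=2x^2$. Then $1/\ell=2N^{2/3}$, the limit is the Airy$_\beta$ line ensemble, and $S_{2,0,0}$ has the density (1). For $\beta=2$ and $k=1$, the equal-time limit at $g=0$ is the one found in [12]. In general, (19) shows that the number of limiting levels above $X$ is asymptotic to $|X|^{\alpha+1}/(\pi(\alpha+1))$ as $X\to-\infty$. Different orders therefore give different processes.

As a first application, we extend the Gaussian law of level gradients found in [4]. *As $t\downarrow0$, the variables $(\mathcal A_i(t)-\mathcal A_i(0))/\sqrt t$ converge in law to independent centred Gaussians of variance $2/\beta$.*

To prove this, fix $i$ and take $L$ large. For an $H$-regular configuration, (22) with $m=\mathcal N(-3L)$ shows that the potential and the levels below $-3L$ exert a force on $[-2L,2L]$ that is bounded uniformly in $N$. Shifting $\lambda_1,\dots,\lambda_i$ to the right by at most one therefore decreases the density by at most a constant factor. The shifts by multiples of $a$ of the event $\{\lambda_i-\lambda_{i+1}<a\}$ are disjoint, so its $H$-regular part has probability $O(a)$.

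By (20) and Lemma 3, with probability close to one the drift of $\lambda_i$ then stays bounded on a short time interval, uniformly in $N$. On that event $\lambda_i(t)-\lambda_i(0)=\sqrt{2/\beta}\,B_i(t)+O(t)$, where the $B_i$ are the rescaled driving Brownian motions. The assertion follows.

As a second application, we show that the time scale (4) captures the complete loss of correlation. *For all $\varphi_1,\varphi_2\in C_c(\mathbb R)$, the integral of $\varphi_1(X)\varphi_2(Y)$ against $S_{\beta,k,g}(dX,dY,t)$ tends to zero as $t\to\infty$.*

Bounded increasing Lipschitz functions of finitely many levels span a dense subspace of $L^2$. It therefore suffices to treat the covariance of two such functions, $\Psi$ at time $0$ and $\Psi_1$ at time $t$. At finite $N$, let $u=\mathbb E[\Psi_1(\lambda(t))\mid\lambda(0)]$. This function is bounded, and the spectral theorem gives $\mathbb E|\nabla_\lambda u|^2\le C/t$.

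Choose $H$, $L$ and $m$ as in Lemma 4, and condition on $\lambda_1\le L$ and on $\xi$. Outside probability $O(\epsilon)$, $\xi$ has an $H$-regular completion. For such $\xi$, stochastic comparison with $\lambda^\pm$ and Lemma 5 confine $\mathbb E[\Psi\mid\xi]$ to a deterministic interval of length $O(s+\epsilon)$.

By (22), the conditional density is a log-concave density on a bounded convex set, multiplied by a factor bounded above and below. It therefore satisfies a Poincaré inequality with a constant independent of $N$ and $\xi$ [24]. Splitting the covariance by conditioning gives
$$
|{\rm Cov}(\Psi,u)|\le C(s+\epsilon)+C_{H,L}\,t^{-1/2}.
$$
Let $N\to\infty$, then $t\to\infty$, and finally $s,\epsilon\to0$.

To summarize, for admissible potentials the parametric correlations at a soft edge are determined by $\beta$, the order of multicriticality and the double scaling couplings. Relative to the time $1/N$ on which the drift acts on the density as a whole, the edge decorrelates in a time of order $N^{(4k-1)/(4k+3)}$. This ratio vanishes at an ordinary edge and diverges at every multicritical one. We have not obtained a closed formula like (1) for $k\ge1$, and we have not treated supports with several intervals or densities with interior zeros.
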